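# When Does Active Learning of Conditional Mean Embeddings Beat Every Fixed Design?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to learn a conditional distribution, uniformly over the controls, when its *conditional mean embedding* (CME) operator is bounded. For scalar regression over standard smoothness balls, choosing the inputs adaptively does not improve the minimax exponent. We prove that for conditional distributions it can. We determine the minimax query complexity of both active and passive learning up to logarithmic factors. The result holds for general control kernels when the densities are bounded, and for all pairs of Matérn kernels with no density assumption. In the second case, the same exponents govern the simultaneous optimisation of all Lipschitz objectives. In an explicit range of parameters, every passive design, including uncertainty sampling, needs polynomially more queries than our algorithms.

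## 1 INTRODUCTION

In many experiments a control $\mathbf u$ can be set at will, while the resulting state $\mathbf x\sim P_{\mathbf u}$ can only be observed. A model of $\mathbf u\mapsto P_{\mathbf u}$ that is accurate at every control can be reused to optimise objectives that were unknown when the data were collected. Conditional mean embeddings (Song et al., 2009) provide such a model in a reproducing kernel Hilbert space (RKHS).

Chowdhury, Oliveira and Ramos (2020) proposed learning the embedding actively. They aimed to collect data more efficiently than by i.i.d. sampling, and they pointed to the reuse of the embedding in later tasks. Their analysis concerns confidence sets and the regret for one objective. It leaves open whether adaptivity makes the conditional distribution any cheaper to learn.

Existing theory suggests that it does not. Adaptivity gives no polynomial gain for scalar regression over Hölder or Besov balls (Castro et al., 2005; Bull, 2013). Moreover, the predictive variance of the standard CME estimator does not depend on the observed states. Querying where that variance is largest is therefore a fixed design.

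Distributions differ from scalars in one decisive respect. Learning $m$ coefficients of a distribution takes about $m$ samples, but checking a proposed value for them takes about $\sqrt m$. A bounded embedding operator allows an irregularity anywhere in the control space, but not everywhere at once. A passive design must pay to learn at every location. An active one can pay to check at every location, and learn only where the check fails.

We show that this mechanism accounts exactly for the value of adaptivity. Our contributions are as follows.

- For general control kernels and bounded densities, we characterise the active and passive query complexities up to logarithmic factors (Theorem 5). A fit-and-test procedure (Algorithm 1) attains the active bound.
- For Matérn kernels, we find exactly which Sobolev losses benefit from adaptivity (Corollary 6).
- Assuming only a bounded embedding operator, we find both exponents for Wasserstein estimation and for optimising all Lipschitz objectives (Theorem 7). Let the state RKHS be $H^s([0,1]^D)$, let the control kernel be Matérn-$\nu$ on $[0,1]^d$, and put $\xi=sd/\nu$. Accuracy $\varepsilon$ then costs $\tilde\Theta(\varepsilon^{-e})$ queries, where

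$$e_{\rm pas}=\max\Big\{2+\frac d\nu,\ \xi+D\Big\},\qquad e_{\rm act}=\max\Big\{2+\frac d\nu,\ \xi+\frac D2,\ \min\Big(\xi,\frac{d(2s+D)}{2\nu+d}\Big)+D\Big\}.$$

## 2 RELATED WORK

Minimax rates under i.i.d. controls and integrated losses are known for embeddings (Li et al., 2022), for operators between Sobolev spaces (Jin et al., 2023) and for conditional distributions (Tang and Yang, 2025; Park et al., 2026). Like Jin et al. (2023) and Tang and Yang (2025), we treat each output frequency separately. Our optimisation loss is a one-step form of reward-free exploration (Jin et al., 2020), which Kayal et al. (2025) study with kernels.

In scalar regression, polynomial gains from adaptivity are known under extra structure, such as piecewise constancy (Castro et al., 2005) or detectable roughness (Bull, 2013). The closest work in spirit is that of Heinrich (2023), who separates adaptive from non-adaptive randomised approximation of a matrix from noiseless entries. His algorithm estimates the row norms and then reads the heavy rows. His gap vanishes when the constraint and the error use the same row norm, whereas ours comes from sampling noise and occurs with Euclidean norms. Krieg et al. (2024) bound such noiseless gaps in general. We know of no earlier separation, or matching active rates, for conditional mean embeddings.

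Several of our tools are borrowed. The $\sqrt m$ testing rate and its mixture lower bound are classical (Ingster and Suslina, 2003; Paninski, 2008). The loop that fits on a mixture, tests, and retires the solved cases comes from collaborative learning (Blum et al., 2017). Our probes use a regularised optimal design, as in Camilleri et al. (2021). Section 7 combines the learn-then-test approach of Acharya et al. (2015) with the adaptive subdivision of Birman and Solomyak (1967).

## 3 PROBLEM STATEMENT

The state space is $\mathcal X=[0,1]^D$ and the control space $\mathcal U$ is a compact metric space. At time $t$ the learner picks $\mathbf u_t$ and observes a fresh draw $\mathbf x_t\sim P_{\mathbf u_t}$. We write $P_{\mathbf u}f=\mathbb E[f(\mathbf x)|\mathbf u]$.

An *active* algorithm may use past states to choose controls. A *passive* algorithm draws all its controls, possibly at random, before seeing any state. Either returns an estimate $\hat P$, which may be signed for the first loss below, or a rule $f\mapsto\hat{\mathbf u}(f)$. We use three losses:

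$$\mathcal L_\alpha=\sup_{\mathbf u}\sup_{\|f\|_{H^\alpha}\le1}|P_{\mathbf u}f-\hat P_{\mathbf u}f|,\qquad \mathcal L_W=\sup_{\mathbf u}W_1(P_{\mathbf u},\hat P_{\mathbf u}),$$

$$\mathcal L_{\rm opt}=\sup_{\mathrm{Lip}(f)\le1}\Big(\sup_{\mathbf u}P_{\mathbf u}f-P_{\hat{\mathbf u}(f)}f\Big).$$

Here $H^\alpha$ is the Sobolev space of order $\alpha\ge0$. For $\alpha>D/2$, the loss $\mathcal L_\alpha$ is equivalent to the maximum mean discrepancy (MMD) of a Matérn kernel.

Let $N_{\rm act}(\varepsilon)$ and $N_{\rm pas}(\varepsilon)$ be the fewest queries with which each type of algorithm achieves loss at most $\varepsilon$, with probability at least $2/3$, on every model in the class.

**Regularity assumptions:** The state kernel $k$ is Matérn with $k(\mathbf x,\mathbf x)\le1$. Thus $\mathcal H_k=H^s(\mathcal X)$, with equivalent norms, for some $s>D/2$.

The control kernel $c$ is continuous, has feature map $\phi$, and satisfies $\max_{\mathbf u}c(\mathbf u,\mathbf u)=1$ and $1\in\mathcal H_c$. For every $t\in(0,1]$, the set $\phi(\mathcal U)$ contains a $t$-net of size at most $(2/t)^{O(1)}$. The last condition holds for finite $\mathcal U$, and for Hölder continuous kernels on compact subsets of $\mathbb R^d$.

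**Distribution assumptions:** Following Chowdhury et al. (2020), we assume that $\mathbb E[k(\cdot,\mathbf x)|\mathbf u]=\Theta\phi(\mathbf u)$ for an operator $\Theta:\mathcal H_c\to\mathcal H_k$. Fix $B>\|1\|_c$. We treat two classes at once, with the following notation for any integer $m$.

- Their class $\|\Theta\|_{\rm op}\le B$, for which $\bar m=m$ and $\bar D=D$.
- The Hilbert–Schmidt class $\|\Theta\|_{\rm HS}\le B$, for which $\bar m=1$ and $\bar D=0$.

In Sections 4 and 5 only, we also assume that each $P_{\mathbf u}$ has a density $p_{\mathbf u}$ with

$$p_{\mathbf u}\le R,\qquad\|p_{\mathbf u}\|_{H^a}\le R,\tag{1}$$

where $R\ge2$, $a\ge0$ and $a+\alpha>0$.

**Notation:** Throughout, $\varepsilon$ is small and $L=\log(1/\varepsilon)$. The symbols $C$, $\lesssim$ and $\asymp$ involve constants that depend only on the class and the loss. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $L$. We write $\|g\|_\pi$ for the norm of $L^2(\pi)$.

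## 4 ALGORITHM DESIGN

We first split the problem into frequency bands. Take sufficiently smooth orthonormal wavelets on the cube (Cohen et al., 1993; Giné and Nickl, 2016). Rotate the coarsest scaling functions so that one of them is constant. The basis then consists of $1$ and bands $\boldsymbol\psi_j=(\psi_{j,l})_{l\le m_j}$, for $j\ge0$, with $m_j\asymp2^{jD}$. It satisfies

$$\sum_l|\psi_{j,l}|\lesssim\sqrt{m_j},\qquad\sum_l|\nabla\psi_{j,l}|\lesssim2^j\sqrt{m_j},\qquad\|f\|_{H^t}^2\asymp\Big(\int f\Big)^2+\sum_j4^{jt}\Big\|\int f\boldsymbol\psi_j\Big\|^2\tag{2}$$

for $t\in\{s,a,\alpha\}$. Let $J$ be the largest integer with $2^{J(a+\alpha)}\le1/\varepsilon$. For $0\le j\le J$, put

$$\tau_j=\varepsilon2^{j\alpha},\qquad\delta_j=\tau_j2^{-js}.$$

Then $\tau_j\le2^{-ja}\le1$, and $J$, $\log m_j$ and $\log(1/\delta_j)$ are all $O(L)$.

We will estimate $F_j(\mathbf u)=P_{\mathbf u}\boldsymbol\psi_j\in\mathbb R^{m_j}$ to accuracy about $\tau_j$. The index $j$ is dropped when the band is fixed. By Equation 2, the map $\mathbf w\mapsto\langle\mathbf w,\boldsymbol\psi\rangle\in\mathcal H_k$ has norm $O(2^{js})$. Composing its adjoint with $\Theta$ gives

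$$F(\mathbf u)=T\phi(\mathbf u),\qquad\|T\|_{\rm op}\lesssim\tau/\delta,\qquad\|T\|_{\rm HS}^2\lesssim\bar m\,\tau^2/\delta^2.\tag{3}$$

For a probability measure $\pi$ on $\mathcal U$, let $\lambda_1(\pi)\ge\lambda_2(\pi)\ge\cdots$ be the eigenvalues of $\mathbf C_\pi=\int\phi\otimes\phi\,\mathrm d\pi$. Define two effective dimensions of the control kernel:

$$K=\sup_\pi\max\{i:\ i\lambda_i(\pi)\ge\delta^2\},\qquad M=\sup_\pi\max\{i:\ \min(i,\bar m)\lambda_i(\pi)\ge\delta^2\}.\tag{4}$$

Clearly $1\le M\le K$. A $(\delta/2)$-net of size $N$ gives $\sum_{i>N}\lambda_i\le\delta^2/4$, so $K<2N$. Informally, $K$ counts the places where an irregularity can hide, and $M$ counts the irregularities that can be present together.

### 4.1 A FIT-AND-TEST ALGORITHM

Let $\mathcal U_0$ be a set of controls whose features form a $\delta$-net, with $\log|\mathcal U_0|\lesssim L$. The algorithm uses two estimators.

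A *probe* of size $n$ has small bias on all of $\mathcal U_0$. Put $\lambda=\delta^2/K$, and let $\pi_0$ maximise $\log\det(\mathbf I+\mathbf C_\pi/\lambda)$ over distributions on $\mathcal U_0$. Draw $n$ i.i.d. controls from $\pi_0$ and set

$$Y(\mathbf u)=\frac1n\sum_{t=1}^nw_{\mathbf u}(\mathbf u_t)\boldsymbol\psi(\mathbf x_t),\qquad w_{\mathbf u}(\mathbf v)=\langle\phi(\mathbf u),(\mathbf C_{\pi_0}+\lambda\mathbf I)^{-1}\phi(\mathbf v)\rangle_c.$$

A *fit* of size $n$ is accurate on average under a given distribution $\mu$ on $\mathcal U_0$. Let $v_i$ be orthonormal eigenvectors of $\mathbf C_\mu$ with positive eigenvalues. The functions $g_i=v_i/\sqrt{\lambda_i(\mu)}$ are orthonormal in $L^2(\mu)$. Draw $n$ i.i.d. controls from $\mu$ and set

$$\hat F(\mathbf u)=\sum_{i\le M}g_i(\mathbf u)\,\frac1n\sum_{t=1}^ng_i(\mathbf u_t)\boldsymbol\psi(\mathbf x_t).$$

Take $\theta=C\tau\sqrt L$ and the least odd integer $G\ge CL$, with $C$ large.

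> **Algorithm 1: Conditional Mean Embeddings by Fitting and Testing (CME-FT), for one band**
>
> 1. Set $\mathcal A=\mathcal U_0$.
> 2. Repeat for $G$ rounds, or until $\mathcal A$ is empty:
>    - Compute a fit $\hat F$ of size $\lceil mM/\tau^2\rceil$, with $\mu$ uniform on $\mathcal A$.
>    - Draw fresh probes $Y_1,Y_1',\dots,Y_G,Y_G'$, each of size $\lceil\sqrt mK/\tau^2\rceil$.
>    - For each $\mathbf u\in\mathcal A$ with $\operatorname{median}_{r}\langle Y_r(\mathbf u)-\hat F(\mathbf u),Y_r'(\mathbf u)-\hat F(\mathbf u)\rangle\le2\theta^2$, record $\hat F(\mathbf u)$ and remove $\mathbf u$ from $\mathcal A$.
> 3. At any control, return the value recorded at the nearest net point, or zero if none was recorded.

The passive counterpart replaces steps 1 and 2 by the coordinatewise median of $G$ probes of size $\lceil mK/\tau^2\rceil$.

**Batch complexity:** All queries of a round can be issued together, and the bands can run in parallel. CME-FT therefore uses $O(\log(1/\varepsilon))$ batches.

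## 5 THEORETICAL RESULTS

We first analyse the test and the two estimators. We then prepare the lower bounds, and finally combine both parts.

### 5.1 CONCENTRATION BOUNDS

**Lemma 1.** *Let $Y_1,Y_1',\dots,Y_G,Y_G'$ be i.i.d. vectors with mean $\mathbf y$ and covariance $\Sigma$. Fix $\mathbf z$, put $\Delta=\|\mathbf y-\mathbf z\|$, and suppose that $\|\Sigma\|_{\rm HS}\le\max(\theta,\Delta)^2/100$. Then, with probability at least $1-\exp(-G/3)$, the median of $\langle Y_r-\mathbf z,Y_r'-\mathbf z\rangle$ is at most $2\theta^2$ if $\Delta\le\theta$, and exceeds $2\theta^2$ if $\Delta>2\theta$.*

*Proof.* Each inner product has mean $\Delta^2$ and variance

$$2(\mathbf y-\mathbf z)^{\mathsf T}\Sigma(\mathbf y-\mathbf z)+\|\Sigma\|_{\rm HS}^2\le0.0201\max(\theta,\Delta)^4.$$

By Chebyshev's inequality, it lies within $\max(\theta,\Delta)^2/2$ of its mean with probability at least $0.91$. By Hoeffding's inequality, the median does so with probability at least $1-\exp(-G/3)$. Both claims follow. □

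**Lemma 2.** *At every $\mathbf u\in\mathcal U_0$, a probe of size $n$ satisfies*

$$\|\mathbb EY(\mathbf u)-F(\mathbf u)\|\lesssim\tau\sqrt L,\qquad\operatorname{Cov}Y(\mathbf u)\preceq(CKL/n)\,\mathbf I.$$

*A fit of size $n$ satisfies $\mathbb E\|\hat F-F\|_\mu^2\lesssim\tau^2L+mM/n$.*

*Proof.* Put $\sigma^2(\mathbf u)=w_{\mathbf u}(\mathbf u)$. At $\pi_0$, the derivative of the log-determinant towards the point mass at $\mathbf u$ is non-positive. Also, $\mathbf C_{\pi_0}$ has rank at most $|\mathcal U_0|$, and $\lambda_i<\delta^2/i$ for $i>K$. Hence

$$\sigma^2(\mathbf u)\le\sum_i\frac{\lambda_i(\pi_0)}{\lambda_i(\pi_0)+\lambda}\le K+K\log|\mathcal U_0|\lesssim KL.$$

The bias of the probe is $-\lambda T(\mathbf C_{\pi_0}+\lambda\mathbf I)^{-1}\phi(\mathbf u)$. Its norm is at most $\|T\|_{\rm op}\sqrt\lambda\,\sigma(\mathbf u)\lesssim\tau\sqrt L$. Equation 1 gives $P_{\mathbf v}(\boldsymbol\psi\boldsymbol\psi^{\mathsf T})\preceq R\mathbf I$ for every $\mathbf v$. Since $\|w_{\mathbf u}\|_{\pi_0}^2\le\sigma^2(\mathbf u)$, the covariance bound follows.

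For the fit, $F=\sum_i\sqrt{\lambda_i(\mu)}\,g_i\,Tv_i$ on the support of $\mu$. Each of the first $M$ coefficients is estimated without bias. Its mean squared error is $O(m/n)$, because $\|\boldsymbol\psi\|^2\lesssim m$.

The remaining error is $\sum_{i>M}\lambda_i\|Tv_i\|^2$. By Equation 3, each $\|Tv_i\|^2$ is $O(\tau^2/\delta^2)$, and their sum is $O(\bar m\tau^2/\delta^2)$. As the eigenvalues decrease, Equation 4 gives

$$\sum_{i>M}\lambda_i\|Tv_i\|^2\lesssim\frac{\tau^2}{\delta^2}\sum_{t=1}^{\bar m}\lambda_{M+t}\le\tau^2\sum_{t=1}^{\bar m}\frac1t\lesssim\tau^2L.\qquad□$$

### 5.2 INFORMATION BOUNDS

Fix a band. Call a map $F=T\phi:\mathcal U\to\mathbb R^m$ *admissible* if

$$\|T\|\le\kappa_0\tau/\delta,\qquad\sup_{\mathbf u}\|F(\mathbf u)\|_\infty\le\kappa_0\tau/\sqrt m.$$

Here $\kappa_0$ is a small constant. The norm is the one that defines the class, either operator or Hilbert–Schmidt, and we use the same convention for matrices.

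For admissible $F$, the densities $1+\langle F(\mathbf u),\boldsymbol\psi\rangle$ form a model in the class. Indeed, Equation 2 bounds the perturbation by $O(\kappa_0)$ in both $L^\infty$ and $H^a$. Moreover,

$$\Theta^{\mathsf T}f=\Big(\int f\Big)1+T^{\mathsf T}\int f\boldsymbol\psi,\qquad\text{so}\qquad\|\Theta\|\le\|1\|_c+O(\kappa_0)<B.$$

More generally, let $P^0$ be a base model that is uniform at every control where $F(\mathbf u)\ne0$. Write $P^F$ for the model obtained by adding $\langle F(\mathbf u),\boldsymbol\psi\rangle$ to its density. Call two models *incompatible* if no output meets the target accuracy for both.

**Lemma 3.** *Suppose that an algorithm with $n$ queries succeeds with probability at least $2/3$ on each model below. Let $\pi$ be the average law of its controls under $P^0$.*

*(a) Let $F_{\mathbf z}=\rho g\,\mathbf z/\sqrt m$ for $\mathbf z\in\{\pm1\}^m$, where $g:\mathcal U\to\mathbb R$. If every $P^{F_{\mathbf z}}$ is incompatible with $P^0$, then $n\rho^2\|g\|_\pi^2\ge\sqrt m/1000$.*

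*(b) If the models $P^F$, $F\in\mathcal F$, are pairwise incompatible and $|\mathcal F|\ge4$, then $n\max_F\sup_{\mathbf u}\|F(\mathbf u)\|^2\ge\frac16\log|\mathcal F|$. For a passive algorithm, $n\max_F\|F\|_\pi^2\ge\frac16\log|\mathcal F|$.*

*Proof.* (a) Put $V=10n\|g\|_\pi^2$ and $\eta=\rho^2V/\sqrt m$, and suppose that $\eta<1/100$. Stop the algorithm just before any query that would make $\sum_tg(\mathbf u_t)^2$ exceed $V$. Under $P^0$ this happens with probability at most $1/10$.

The stopped transcript has likelihood ratio $\Lambda_{\mathbf z}=\prod_t(1+\langle F_{\mathbf z}(\mathbf u_t),\boldsymbol\psi(\mathbf x_t)\rangle)$. Under $P^0$, given the past and $\mathbf u_t$, the $t$-th factor of $\Lambda_{\mathbf z}\Lambda_{\mathbf z'}$ has mean $1+\rho^2g(\mathbf u_t)^2\langle\mathbf z,\mathbf z'\rangle/m$. Dividing each factor by $\exp(\rho^2g(\mathbf u_t)^2|\langle\mathbf z,\mathbf z'\rangle|/m)$ therefore gives a non-negative supermartingale. Thus

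$$\mathbb E^0[\Lambda_{\mathbf z}\Lambda_{\mathbf z'}]\le\exp(\eta|X|),\qquad X=\langle\mathbf z,\mathbf z'\rangle/\sqrt m.$$

For independent uniform $\mathbf z,\mathbf z'$, the variable $X$ is 1-sub-Gaussian. The $\chi^2$ divergence of the stopped uniform mixture from the stopped base law is therefore at most

$$\mathbb E\exp(\eta|X|)-1\le\eta\,\mathbb E\big[|X|\exp(\eta|X|)\big]\le4\eta.$$

Their total variation distance is at most $1/10$. Under the mixture, the output is then accurate for $P^0$ with probability at least $2/3-2/10>1/3$. This contradicts incompatibility.

(b) A query at $\mathbf u$ contributes at most $\chi^2(P^F_{\mathbf u}\|P^0_{\mathbf u})=\|F(\mathbf u)\|^2$ to the Kullback–Leibler divergence from the base law. For a passive algorithm, the law of the controls is the same under every model. A successful output identifies $F$. Fano's inequality therefore forces an average divergence of at least $\frac23\log|\mathcal F|-\log2\ge\frac16\log|\mathcal F|$. □

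The next lemma supplies hard perturbations for any control kernel.

**Lemma 4.** *(a) For every $\pi$ there is $g\in\mathcal H_c$ with $\|g\|_\infty=1$, $\|g\|_c^2\le2/\delta^2$ and $\|g\|_\pi^2\le2/K$.*

*(b) There are a probability measure $\bar\pi$ and functions $\mathbf g=(g_1,\dots,g_M)$, orthonormal in $L^2(\bar\pi)$, such that for all $\mathbf u$ and $\mathbf w$,*

$$\|\mathbf g(\mathbf u)\|^2\le2M,\qquad\|\langle\mathbf w,\mathbf g\rangle\|_c^2\le2\min(M,\bar m)\|\mathbf w\|^2/\delta^2.$$

*Proof.* (a) Let $\pi_1$ attain $K$ in Equation 4, and let $E$ be the span of the top $K$ eigenvectors of $\mathbf C_{\pi_1}$. On $E$ we have $\|g\|_c^2\le K\|g\|_{\pi_1}^2/\delta^2$.

Take a basis $(g_i)$ of $E$ that is orthonormal for $\bar\pi=(\pi+\pi_1)/2$. Some $\mathbf u_0$ has $\sum_ig_i(\mathbf u_0)^2\ge K$. Scale $g=\sum_ig_i(\mathbf u_0)g_i$ to unit supremum norm. Then $\|g\|_{\bar\pi}^2\le1/K$, which gives both bounds.

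(b) Let $\pi_1$ attain $M$, and let $E$ be the span of the top $M$ eigenvectors. On $E$ we have $\|g\|_c^2\le\min(M,\bar m)\|g\|_{\pi_1}^2/\delta^2$.

By the theorem of Kiefer and Wolfowitz (1960), an $M$-dimensional space of continuous functions on a compact set admits a probability measure $\pi_2$ with $\|g\|_\infty^2\le M\|g\|_{\pi_2}^2$ for all its elements. Apply this to $E$. Any basis of $E$ that is orthonormal for $\bar\pi=(\pi_1+\pi_2)/2$ has the stated properties. □

### 5.3 QUERY COMPLEXITY OF ACTIVE AND PASSIVE LEARNING

**Theorem 5.** *Assume Equation 1, use the loss $\mathcal L_\alpha$, and define*

$$\mathcal C_{\rm pas}(\varepsilon)=\max_{j\le J}\frac{m_jK_j}{\tau_j^2},\qquad\mathcal C_{\rm act}(\varepsilon)=\max_{j\le J}\frac{\sqrt{m_j}\,K_j+m_jM_j}{\tau_j^2}.$$

*For both classes, for $\bullet\in\{\mathrm{pas},\mathrm{act}\}$ and for all small $\varepsilon$,*

$$N_\bullet(CL\varepsilon)\lesssim L^3\,\mathcal C_\bullet(\varepsilon),\qquad N_\bullet\big(\varepsilon/(C\sqrt L)\big)\gtrsim\mathcal C_\bullet(\varepsilon).$$

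*Proof of the upper bounds.* Consider one band of CME-FT. By Lemma 2 and the choice of $\theta$,

$$\|\mathbb EY(\mathbf u)-F(\mathbf u)\|\le\theta/2,\qquad\|\operatorname{Cov}Y(\mathbf u)\|_{\rm HS}\le\theta^2/100,\qquad\mathbb E\|\hat F-F\|_\mu^2\le\theta^2/16.$$

In each round, the expected fraction of $\mathcal A$ on which the fit errs by more than $\theta/2$ is at most $1/4$. Apply Lemma 1 conditionally on the fit. Each other control stays in $\mathcal A$ with probability at most $\exp(-G/3)\le1/4$. Hence $\mathbb E|\mathcal A|$ at least halves in every round, and $\mathcal A$ ends non-empty with probability at most $2^{-G}|\mathcal U_0|$.

By Lemma 1 again, some recorded value errs by more than $5\theta/2$ with probability at most $G|\mathcal U_0|\exp(-G/3)$. The two failure probabilities sum to at most $\varepsilon$. Moving to the nearest net point adds an error of at most $\|T\|_{\rm op}\delta\lesssim\tau$.

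For the passive algorithm, each coordinate of a probe has variance $O(L\tau^2/m)$. Chebyshev's and Hoeffding's inequalities place its median within $O(\tau\sqrt{L/m})$ of its mean. By a union bound, this holds for all coordinates and net points with probability at least $1-\varepsilon$.

In both cases, with probability at least $2/3$, every band is estimated to uniform accuracy $O(\tau_j\sqrt L)$. Return the density $1+\sum_{j\le J}\langle\hat F_j(\mathbf u),\boldsymbol\psi_j\rangle$. Equations 1 and 2 give

$$\mathcal L_\alpha^2\lesssim\sum_{j\le J}4^{-j\alpha}\tau_j^2L+4^{-J(a+\alpha)}\lesssim L^2\varepsilon^2.$$

There are $O(L)$ bands, $O(L)$ rounds per band and $O(L)$ probes per round. This gives the query bounds. □

*Proof of the lower bounds.* Fix a band and take the uniform base model. Put $\rho=\kappa_1\tau/\sqrt L$, with $\kappa_1$ small. If two perturbations differ by $\rho$ at some control, their models are at distance $\gtrsim2^{-j\alpha}\rho=\kappa_1\varepsilon/\sqrt L$. They are therefore incompatible.

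We use one packing fact. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $\exp(-N/8)$ of $\{\pm1\}^N$.

*Any algorithm must check everywhere.* Take $g$ from Lemma 4(a), applied to the algorithm's own $\pi$. The maps $F_{\mathbf z}=\rho g\mathbf z/\sqrt m$ have rank one and are admissible. Each has norm $\rho$ at a maximiser of $|g|$. Lemma 3(a) gives $n\gtrsim\sqrt mK/\tau^2$.

*A passive algorithm must learn everywhere.* Select at least $\exp(m/8)$ vectors $\mathbf z$ at mutual Hamming distance at least $m/4$. The corresponding $F_{\mathbf z}$ differ by at least $\rho$ at that maximiser. For $m\ge12$, Lemma 3(b) gives $n\gtrsim mK/\tau^2$. For smaller $m$, the first bound suffices.

*Any algorithm must learn in $M$ directions.* Take $\mathbf g$ from Lemma 4(b). For $Z\in\{\pm1\}^{m\times M}$, put $F_Z=\rho Z\mathbf g/\sqrt{mM}$. At least three quarters of all $Z$ satisfy

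$$\|Z\|\lesssim\sqrt{mM/\min(M,\bar m)}.\tag{5}$$

For the Hilbert–Schmidt norm this is immediate. For the operator norm it follows from $\mathbb E\|Z\|_{\rm op}\lesssim\sqrt m+\sqrt M$ (Vershynin, 2018, Section 4.4). For such $Z$, the operator of $F_Z$ has norm $O(\rho/\delta)$.

Next take a $(\delta/\sqrt{2m})$-net of the features. By Hoeffding's inequality and a union bound, at least three quarters of all $Z$ satisfy $\|Z\mathbf g(\mathbf u)\|_\infty\lesssim\sqrt{ML}$ on this net. Moving to the nearest net point changes $\mathbf g$ by at most $1$, and hence each coordinate of $Z\mathbf g$ by at most $\sqrt M$. So $F_Z$ is admissible for at least half of all $Z$.

Among these, select at least $\frac12\exp(mM/8)$ matrices at mutual Hamming distance at least $mM/4$. Orthonormality gives $\|F_Z-F_{Z'}\|_{\bar\pi}\ge\rho$, and admissibility gives $\|F_Z(\mathbf u)\|\le\kappa_0\tau$. For $mM\ge17$, Lemma 3(b) yields $n\gtrsim mM/\tau^2$. Otherwise the first bound suffices. Maximising over the bands completes the proof. □

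**Interpretation of the bound:** Passive learning pays the estimation cost $m$ at each of $K$ locations. Active learning pays the testing cost $\sqrt m$ at each of them, and the estimation cost only $M$ times.

**Comparison with the loss of Chowdhury et al. (2020):** Their loss is the MMD of $k$ itself, which corresponds to $\alpha=s$. Then $\delta_j=\varepsilon$ and $m_j/\tau_j^2\lesssim\varepsilon^{-2}$ in every band. Hence $\mathcal C_{\rm act}\asymp\mathcal C_{\rm pas}\asymp K_0/\varepsilon^2$, whatever the control kernel. The benefit of adaptivity appears only when the model must also serve rougher functions.

### 5.4 MATÉRN CONTROL KERNELS

From now on, $c$ is Matérn-$\nu$ on $\mathcal U=[0,1]^d$, so that $\mathcal H_c=H^{\nu+d/2}$. We use two standard facts.

*Interpolation.* Fix interior nodes of the unit cube that are unisolvent for polynomials of degree less than $\nu+d/2$. Transport them to nodes $\mathbf v_t$ in each dyadic cube $Q$. Let $I_Qg=\sum_t\omega_t\,g(\mathbf v_t)$ be the Lagrange interpolant. Then $\sum_t|\omega_t|\lesssim1$ on $Q$, and

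$$\sum_{Q\text{ of side }h}\|g-I_Qg\|_{L^\infty(Q)}^2\lesssim h^{2\nu}\|g\|_c^2.\tag{6}$$

Indeed, Sobolev embedding, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and scaling bound each term by $Ch^{2\nu}|g|^2_{H^{\nu+d/2}(Q)}$. These squared seminorms sum to $O(\|g\|_c^2)$.

*Bumps.* For each $i\ge1$, rescale a smooth bump to width of order $i^{-1/d}$. This gives $b_1,\dots,b_i:\mathcal U\to[0,1]$, with maximum $1$ and disjoint supports in the half-cube $\{u_1<1/2\}$, such that

$$\Big\|\sum_tw_tb_t\Big\|_c\lesssim i^{\nu/d}\|\mathbf w\|.\tag{7}$$

Scaling proves this for integer Sobolev orders, and interpolation extends it to the others.

**Corollary 6.** *Put $\xi=(s+a)d/\nu$ and $\xi'=d(2s+2a+\bar D)/(2\nu+d)$. In the setting of Theorem 5, $\mathcal C_\bullet(\varepsilon)\asymp\varepsilon^{-e_\bullet}$ and $N_\bullet(\varepsilon)=\tilde\Theta(\varepsilon^{-e_\bullet})$, where*

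$$e_{\rm pas}=\max\Big\{2+\frac d\nu,\ \frac{2a+\xi+D}{a+\alpha}\Big\},$$

$$e_{\rm act}=\max\Big\{2+\frac d\nu,\ \frac{2a+\xi+D/2}{a+\alpha},\ \frac{2a+\min(\xi,\xi')+D}{a+\alpha}\Big\}.$$

*In particular, $e_{\rm act}<e_{\rm pas}$ if and only if*

$$\nu\bar D<(s+a)d\qquad\text{and}\qquad\alpha<\frac{sd+\nu D}{2\nu+d}.\tag{8}$$

*Proof.* By Equation 6, all features lie within $O(h^\nu)$ of a subspace of dimension $N\asymp h^{-d}$. Hence $N\lambda_{2N}(\pi)\le\sum_{i>N}\lambda_i(\pi)\lesssim h^{2\nu}$ for every $\pi$. Conversely, if $\pi$ is uniform on the peaks of $i$ bumps, Equation 7 gives $\lambda_i(\pi)\gtrsim i^{-1-2\nu/d}$. So $\sup_\pi\lambda_i(\pi)\asymp i^{-1-2\nu/d}$, and

$$K\asymp\delta^{-d/\nu},\qquad M\asymp\min(K,M'),\qquad M':=(\bar m/\delta^2)^{d/(2\nu+d)}.\tag{9}$$

Up to constants, each of $mK/\tau^2$, $\sqrt mK/\tau^2$ and $mM'/\tau^2$ is geometric in $j$. Each is therefore largest at $j=0$ or $j=J$. At $j=0$, the first two are of order $\varepsilon^{-2-d/\nu}$ and the third is no larger. At $j=J$,

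$$2^J\asymp\varepsilon^{-1/(a+\alpha)},\qquad\tau\asymp2^{-Ja},\qquad K\asymp2^{J\xi},\qquad M'\asymp2^{J\xi'}.$$

This gives the exponents. They differ exactly when $\xi'<\xi$ and the second term of $e_{\rm pas}$ exceeds the first. These two conditions rearrange to Equation 8. □

The threshold for $\alpha$ in Equation 8 lies strictly between $D/2$ and $s$. The gain therefore covers a non-empty range of MMD losses. For the Hilbert–Schmidt class, the first condition always holds.

## 6 APPLICATION TO FUTURE OPTIMISATION TASKS

We now drop Equation 1, so the distributions may be singular or even deterministic. We ask for the cost of one exploration phase after which every Lipschitz objective can be optimised.

**Theorem 7.** *Let both kernels be Matérn, and assume only that $\|\Theta\|_{\rm op}\le B$, or only that $\|\Theta\|_{\rm HS}\le B$. Let $e_{\rm pas}$ and $e_{\rm act}$ be the exponents of Corollary 6 with $a=0$ and $\alpha=1$. For each of the losses $\mathcal L_W$ and $\mathcal L_{\rm opt}$,*

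$$\varepsilon^{-e_\bullet}\lesssim N_\bullet(\varepsilon)\le\tilde O(\varepsilon^{-e_\bullet}),\qquad\bullet\in\{\mathrm{pas},\mathrm{act}\}.$$

If $\mathcal L_W\le\varepsilon$, then maximising $\hat P_{\mathbf u}f$ to within $\varepsilon$ gives $\mathcal L_{\rm opt}\le3\varepsilon$. It suffices to prove the lower bounds for $\mathcal L_{\rm opt}$, which we do here, and the upper bounds for $\mathcal L_W$, which we do in Section 7.

*Proof of the lower bounds.* Take $j\in\{0,J\}$, where $J\ge2$, and put $\rho=\kappa_1\tau$. All $\kappa_i$ below are small constants.

Fix a smooth bump $b_0:\mathcal U\to[0,1]$ with maximum $1$, supported in $\{u_1>1/2\}$. Use the base density $1+\kappa_2b_0(\mathbf u)\psi_{1,1}(\mathbf x)$. Our perturbations will be admissible, supported in $\{u_1<1/2\}$, and bounded by $\rho$ in norm. The resulting models lie in the class, and Lemma 3 applies to them.

For $\mathbf z\in\{\pm1\}^m$, put $V_F(\mathbf z)=\max_{\mathbf u}\langle\mathbf z,F(\mathbf u)\rangle/\sqrt m\in[0,\rho]$. We claim that $P^F$ and $P^{F'}$ are incompatible, at an accuracy of order $\varepsilon$, whenever

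$$V_F(\mathbf z)-V_{F'}(\mathbf z)\ge\rho/2\quad\text{for some }\mathbf z.\tag{10}$$

Let $v$ be the midpoint of these two values. By Equation 2, the objective

$$f=\kappa_32^{-j}\big(\langle\mathbf z,\boldsymbol\psi\rangle/\sqrt m+v\,\psi_{1,1}/\kappa_2\big)$$

is 1-Lipschitz. Its conditional expectation is $P^F_{\mathbf u}f=\kappa_32^{-j}(\langle\mathbf z,F(\mathbf u)\rangle/\sqrt m+vb_0(\mathbf u))$.

Under $P^F$, every control with $u_1\ge1/2$ is suboptimal by at least $\kappa_32^{-j}\rho/4=\kappa_1\kappa_3\varepsilon/4$. Under $P^{F'}$, the same is true of every control with $u_1<1/2$. This proves the claim.

*One hidden bump.* Take $i=\lfloor\delta^{-d/\nu}\rfloor\asymp K$ bumps. One of them, $g$, has $\|g\|_\pi^2\le1/i$. The maps $F_{\mathbf z}=\rho g\mathbf z/\sqrt m$ are admissible by Equation 7. Each satisfies Equation 10 against the zero perturbation. Lemma 3(a) gives $n\gtrsim\sqrt mK/\tau^2$. This is of order $\varepsilon^{-2-d/\nu}$ for $j=0$, and of order $\varepsilon^{-\xi-D/2}$ for $j=J$.

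Now let $j=J$. If $\mathbf z,\mathbf z'$ are at Hamming distance at least $m/4$, then $V_{F_{\mathbf z}}(\mathbf z)=\rho$ and $V_{F_{\mathbf z'}}(\mathbf z)\le\rho/2$. For passive algorithms, Lemma 3(b) gives $n\gtrsim mK/\tau^2\asymp\varepsilon^{-\xi-D}$.

*Many bumps.* Still with $j=J$, take $i=\lfloor\min(\delta^{-d/\nu},M')\rfloor\asymp M$ bumps. For $Z\in\{\pm1\}^{m\times i}$ with columns $Z_t$, put $F_Z=\rho\sum_tb_tZ_t/\sqrt m$. Apply Equation 7, and Equation 5 with $i$ in place of $M$. For at least three quarters of all $Z$, the operator of $F_Z$ has norm

$$\lesssim\rho\,i^{\nu/d}\sqrt{i/\min(i,\bar m)}\le\rho/\delta.$$

These $F_Z$ are admissible.

Suppose that $Z'$ has a column $\mathbf z$ with $\langle\mathbf z,Z_t\rangle\le m/2$ for all $t$. Then Equation 10 holds for $F_{Z'}$ and $F_Z$. For a given $Z$, the fraction of $Z'$ with no such column is at most

$$\big(i\exp(-m/8)\big)^i\le\exp(-mi/9),$$

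because $m\asymp\varepsilon^{-D}$ and $\log i\lesssim L$. Greedy selection gives at least $\frac34\exp(mi/9)$ pairwise incompatible models. Lemma 3(b) yields $n\gtrsim mM/\tau^2\asymp\varepsilon^{-\min(\xi,\xi')-D}$. Rescaling $\varepsilon$ by a constant completes the proof. □

**Interpretation of the bound:** Let $D\ge2$, so that the second condition of Equation 8 holds automatically. On the Hilbert–Schmidt class, adaptivity then gives a polynomial gain for every Matérn pair. On the operator-norm class it does so exactly when $D/s<d/\nu$, that is, when the state space is simpler than the control space relative to their smoothness.

For example, take two Matérn-$5/2$ kernels with $d=5$ and $D=2$. Every passive design needs order $\varepsilon^{-9}$ queries, while $\tilde O(\varepsilon^{-8})$ active queries suffice.

## 7 REMOVING THE DENSITY ASSUMPTION

Without a density bound, the noise can concentrate on a few coordinates, and the covariance bound of Lemma 2 fails. The refined algorithm learns the local noise profile together with the fit. It then tests in the corresponding weighted norm.

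### 7.1 A REFINED CME-FT

We first treat states in a finite set $\{1,\dots,m\}$.

**Proposition 8.** *Let $p(\mathbf u)$ be distributions on $\{1,\dots,m\}$ such that $F=\sqrt m\,p$ satisfies Equation 3. Suppose that $\tau,\delta\le1$ and $\log(m/\delta)\lesssim L$. With probability at least $1-\varepsilon$, an error $\sup_{\mathbf u}\|\hat p(\mathbf u)-p(\mathbf u)\|_1\lesssim\tau$ can be achieved*

- *passively, with $\tilde O(mK/\tau^2)$ queries;*
- *actively, with $\tilde O\big((\sqrt mK+mM)/\tau^2\big)$ queries.*

*Proof.* For a dyadic cube $Q$ of side $h$, put $r(Q)=\sqrt m\sup_{\mathbf u\in Q}\|p(\mathbf u)-I_Qp(\mathbf u)\|_2$. Apply Equation 6 first to $\langle\mathbf w,F\rangle$ for unit vectors $\mathbf w$, and then to each coordinate of $F$. With Equation 3 this gives

$$r(Q)\lesssim\tau h^\nu/\delta,\qquad\sum_{Q\text{ of side }h}r(Q)^2\lesssim\bar m\,\tau^2h^{2\nu}/\delta^2.\tag{11}$$

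Let $h_*$ be the largest dyadic side with $h_*^\nu\le\delta$. Let $\mathcal U_0$ be the set of nodes of the cubes of that side, so that $|\mathcal U_0|\lesssim K$. By Equation 11, it suffices to achieve $\ell_1$ error $O(\tau)$ on $\mathcal U_0$ and then interpolate.

*Estimation at a node.* Let $\hat p_{\mathbf v}$ be the empirical distribution of $\lceil CmL/\tau^2\rceil$ queries at $\mathbf v$. By Bernstein's inequality,

$$|\hat p_{\mathbf v,l}-p_l(\mathbf v)|\le\frac\tau2\sqrt{\frac{p_l(\mathbf v)+1/m}m}\quad\text{for all }l.\tag{12}$$

The failure probability can be made any fixed power of $\varepsilon$ by increasing $C$. Equation 12 implies an $\ell_1$ error of at most $\tau$. Applying it at every point of $\mathcal U_0$ proves the passive claim.

*Fitting a cube.* Estimate $p$ as above at the $O(1)$ nodes $\mathbf v_t$ of $Q$. Define

$$\hat p(\mathbf u)=\sum_t\omega_t(\mathbf u)\hat p_{\mathbf v_t},\qquad q_l=\frac1m+\sum_t\hat p_{\mathbf v_t,l},\qquad\|\mathbf y\|_q^2=\sum_l\frac{y_l^2}{q_l}.$$

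Since $\sum_lq_l\lesssim1$ and $q_l\ge1/m$, we have $\|\mathbf y\|_1\lesssim\|\mathbf y\|_q\le\sqrt m\|\mathbf y\|_2$. Equation 12 gives $q_l\ge(p_l(\mathbf v_t)+1/m)/2$, and hence $\|\hat p_{\mathbf v_t}-p(\mathbf v_t)\|_q\le\tau$. For $\mathbf u\in Q$, it follows that

$$\Delta(\mathbf u):=\|\hat p(\mathbf u)-p(\mathbf u)\|_q\le C_1\tau+r(Q),\tag{13}$$

where $C_1$ bounds $\sum_t|\omega_t|$. Put $\theta=(C_1+1)\tau$.

*Testing at a control.* Take the empirical distribution of $n_2=\lceil C_2\sqrt m/\tau^2\rceil$ fresh queries at $\mathbf u\in Q$. Divide its $l$-th coordinate by $\sqrt{q_l}$. The resulting covariance satisfies $\Sigma\preceq\operatorname{diag}(p_l(\mathbf u)/q_l)/n_2$. Since $|\hat p_l(\mathbf u)|\le C_1q_l$,

$$\frac{p_l(\mathbf u)}{q_l}\le C_1+\sqrt m\,\frac{|p_l(\mathbf u)-\hat p_l(\mathbf u)|}{\sqrt{q_l}},\qquad\text{so}\qquad\|\Sigma\|_{\rm HS}\le\frac{\tau^2(C_1+\Delta(\mathbf u))}{C_2}.$$

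As $\tau\le\min(1,\theta)$, this is at most $\max(\theta,\Delta(\mathbf u))^2/100$ for large $C_2$. Lemma 1 therefore applies in the norm $\|\cdot\|_q$. Its test uses $2Gn_2$ queries. Except with probability $\exp(-G/3)$, it accepts if $\Delta(\mathbf u)\le\theta$ and rejects if $\Delta(\mathbf u)>2\theta$.

*The algorithm.* Start from $Q=\mathcal U$ and fit $Q$. If its side is $h_*$, keep the fit. Otherwise, test the fit at every point of $\mathcal U_0\cap Q$. Keep it if all tests accept. If any test rejects, recurse on the $2^d$ children of $Q$.

There are only polynomially many cubes and tests in $1/\varepsilon$. So, with probability at least $1-\varepsilon$, Equation 12 and the conclusion of Lemma 1 hold throughout. On this event, every kept fit has $\ell_1$ error $O(\tau)$ on $\mathcal U_0\cap Q$.

By Equation 13, a cube is split only if $r(Q)>\tau$. By Equation 11, the number of such cubes of side $h$ is

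$$\lesssim\min\big(h^{-d},\ \bar mh^{2\nu}/\delta^2\big)\le(\bar m/\delta^2)^{d/(2\nu+d)}=M'.$$

There are $O(L)$ levels, so $O(LM')$ cubes are fitted. Each point of $\mathcal U_0$ is tested at most once per level. The total is $\tilde O((\sqrt mK+mM')/\tau^2)$ queries, and we halt the algorithm if it exceeds this budget. When $M'>K$, we use the passive algorithm instead. Equation 9 now gives the active claim. □

### 7.2 FROM FINITE STATES TO THE WASSERSTEIN DISTANCE

*Proof of the upper bounds in Theorem 7.* Let $\beta$ be a tensor-product cardinal B-spline in $H^{\lceil s\rceil}(\mathbb R^D)$. Put $\beta_{j,l}=\beta(2^j\cdot-l)$ for $l\in\mathbb Z^D$. Let $\boldsymbol\beta_j$ collect the $m_j\asymp2^{jD}$ of these functions that do not vanish identically on $\mathcal X$. They are non-negative and sum to one on $\mathcal X$. By bounded overlap, scaling and interpolation,

$$\|\langle\mathbf w,\boldsymbol\beta_j\rangle\|_k\lesssim2^{js}\|\mathbf w\|/\sqrt{m_j}.$$

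Given a state $\mathbf x$, draw the label $l$ with probability $\beta_{j,l}(\mathbf x)$. The label has law $p_j(\mathbf u)=P_{\mathbf u}\boldsymbol\beta_j$, and $\sqrt{m_j}\,p_j$ satisfies Equation 3.

Apply Proposition 8 at each level $j\le J$, with $\tau_j=\varepsilon2^j$. With probability at least $2/3$, every $p_j$ is estimated to uniform $\ell_1$ accuracy $O(\tau_j)$. The cost is $\tilde O(\mathcal C_\bullet(\varepsilon))=\tilde O(\varepsilon^{-e_\bullet})$.

It remains to combine the levels by the usual multiscale argument. Extend a 1-Lipschitz function $f$ to $\mathbb R^D$, and subtract a constant so that $f(0)=0$. Put $\Pi_jf=\sum_lf(2^{-j}l)\beta_{j,l}$. Then $\|f-\Pi_Jf\|_\infty\lesssim2^{-J}$, and $\Pi_0f$ has bounded coefficients on $\boldsymbol\beta_0$.

B-splines satisfy the refinement relation $\beta_{j-1,l'}=\sum_l\zeta_{l-2l'}\beta_{j,l}$. The mask $\zeta$ is non-negative and finitely supported, with $\sum_{l'}\zeta_{l-2l'}=1$. Hence the coefficient of $\beta_{j,l}$ in $\Pi_jf-\Pi_{j-1}f$ is

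$$\sum_{l'}\zeta_{l-2l'}\big(f(2^{-j}l)-f(2^{1-j}l')\big)=O(2^{-j}).$$

For all probability measures $P$ and $P'$, telescoping gives

$$W_1(P,P')\lesssim2^{-J}+\sum_{j\le J}2^{-j}\|P\boldsymbol\beta_j-P'\boldsymbol\beta_j\|_1.$$

Let $\hat P_{\mathbf u}$ minimise $\sum_{j\le J}2^{-j}\|P\boldsymbol\beta_j-\hat p_j(\mathbf u)\|_1$ over probability measures $P$ on $\mathcal X$. The true $P_{\mathbf u}$ attains the value $O(L\varepsilon)$, so the triangle inequality gives $\mathcal L_W\lesssim L\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

## 8 CONCLUSION

We have determined, up to logarithmic factors, how many queries active and passive algorithms need to learn a conditional distribution with a bounded embedding operator. In the range given by Equation 8, active learning is polynomially faster than every fixed design. The gain carries over to the optimisation of all future Lipschitz objectives. To obtain it, an algorithm must react to the observed states, which sampling by predictive variance never does.

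Our algorithms use the smoothness parameters, and we have not optimised the logarithmic factors. For control kernels other than Matérn, we do not know whether the density assumption can be removed. Another open direction is to extend the separation to Markov decision processes, where the learner cannot query every state directly.
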